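# A Sharp Asymptotic Limit of $e^{1/4}$ on Improving Rank-Based Margins for Nested Gaussian Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chance-constrained planners keep each obstacle a prescribed number of standard deviations away from the nominal trajectory. Lew, Bonalli and Pavone take this safety factor from either Boole's inequality or a confidence ellipsoid, according to the number of obstacles and the dimension. We determine how far such rules can be improved for Gaussian constraints arranged in nested groups of known maximal rank. Let $\kappa$ be the factor given by the best mixture of the two tools, and $\kappa^*$ the smallest factor that is safe given only the groups and their ranks. For every hierarchy and every probability level $p\ge1/2$, we prove that $\kappa^*\ge e^{-1/4}\kappa-C$, where $C$ is a large absolute constant. An explicit family of hierarchies shows that $e^{-1/4}$ is sharp. A separate finite bound shows that for 30 obstacles in three dimensions at $p=0.9$, no rule based on these numbers alone can reduce the factor by more than 6.5%.

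## I. INTRODUCTION

A joint chance constraint asks that many events be avoided simultaneously with probability at least $p$. Planners usually replace it by deterministic constraints, each tightened by a multiple of a standard deviation. This multiple decides which passages remain open, so it is important to know how small it can safely be.

Two tools for choosing it are standard. Boole's inequality divides the risk among the constraints [2], and the division can be optimized [3], [4]. A confidence ellipsoid protects all constraints at once, at a price that depends on the dimension [5]. Lew, Bonalli and Pavone [1] apply both to convex obstacles through the signed distance function. For $M$ obstacles in dimension $n$, their Remark 2 and Table I select the factor

$$\min\Big\{\Phi^{-1}\Big(1-\frac{1-p}{M}\Big),\ \chi_n(p)\Big\}. \tag{1}$$

They leave further reduction of conservatism through risk allocation to future work.

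For a single group of constraints, the asymptotic room for improvement in (1) follows from results in statistics. Berk et al. [6] bounded low-rank Gaussian maxima using spherical caps; see [7] for a numerical form of the bound. Zhang [8, Theorems III.1 and III.2] showed that the worst-case maximum of $M$ standard Gaussians of rank $n$ is asymptotic to $\sqrt{n(1-M^{-2/(n-1)})}$, with random directions attaining it. The ratio of (1) to this value peaks at $\log M\sim n/2$, where it tends to $\sqrt{e/(e-1)}\approx1.258$.

Trajectory problems carry more than one rank. Parallel walls involve one coordinate, vertical columns two, and general obstacles three. The position is part of the state, and the states in a time window depend on a limited number of disturbances. A planner can use an ellipsoid on some of these nested groups and Boole's inequality across them. Independent random directions violate the rank bounds of the subgroups, so the lower bound of [8] no longer applies, and the loss could conceivably compound at every level. Talagrand's theorem [9] describes the expected maximum for a given covariance up to a universal factor, but does not identify this loss.

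We show that the loss stays bounded at every depth and compute its asymptotic value, $e^{1/4}\approx1.284$. All results concern Gaussian uncertainty, $p\ge 1/2$, and rules that see only the groups and their ranks.

1) We prove that no safe rule goes below $e^{-1/4}$ times the best Boole–ellipsoid factor, minus an absolute constant (Theorem 1). The constant is large, so this is a statement about large factors.

2) We extend this bound to unequal margins, with an additional $O(\sqrt{\log(r+2)})$ term for a margin $r$ (Corollary 1).

3) We construct hierarchies on which the improvement by $e^{-1/4}$ is achieved, up to an additive constant depending on $p$ (Theorem 2).

Section II defines the two safety factors and Section III collects elementary facts. Sections IV and V give the lower bound and the matching example. Section VI treats the spacecraft scenario of [1]. Two technical proofs are in the Appendix.

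*Notations:* $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$. Throughout, $p\in[1/2,1)$, $\delta=1-p$ and $z=\Phi^{-1}(p)\ge0$. The vector $\mathbf G$ is standard Gaussian. In dimension $k$, its norm $\chi_k$ has tail $S_k(r)=\Pr(\chi_k>r)$ and $p$-th quantile $\chi_k(p)$. The orthogonal projection onto $V$ is $P_V$.

## II. PROBLEM DEFINITION

As in [1], we model the states $\boldsymbol x_k\sim\mathcal N(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ as Gaussian, jointly so when several times are involved. Consider a closed convex obstacle with signed distance $d$ and normal $\mathbf n=\nabla d(\boldsymbol\mu_k)$. Both reformulations in [1, (26)–(27)] have the form

$$d(\boldsymbol\mu_k)\ge r\sqrt{\mathbf n^T\boldsymbol\Sigma_k\mathbf n}. \tag{2}$$

By convexity [1, Proposition 1], a collision under (2) forces the standard normal variable $-\mathbf n^T(\boldsymbol x_k-\boldsymbol\mu_k)/\sqrt{\mathbf n^T\boldsymbol\Sigma_k\mathbf n}$ to be at least $r$. Linear state and input constraints behave in the same way. We therefore study variables $Y_i=\mathbf a_i^T\mathbf G$ with unit vectors $\mathbf a_1,\dots,\mathbf a_M$.

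**Definition II.1.** (Rank Tree) A rank tree $T$ is a finite rooted tree with leaves $1,\dots,M$ and a positive integer $n_v$ at each node. These integers do not increase from parent to child and equal 1 at the leaves. Directions $(\mathbf a_i)$ are *admissible* if, for each $v$, those below $v$ span a space of dimension at most $n_v$. A node counts as being below itself.

The *optimal factor* $\kappa^*=\kappa^*(T,p)$ is the least $r$ such that

$$\Pr\big(\max_iY_i>r\big)\le\delta\quad\text{for all admissible directions.}$$

A single constraint shows that $\kappa^*\ge z$.

**Remark 1.** Every admissible configuration occurs in a planning problem. Take $\boldsymbol x_1=\boldsymbol\mu_1+\mathbf G$ and the walls $\mathcal O_i=\{\boldsymbol x:\mathbf a_i^T(\boldsymbol x-\boldsymbol\mu_1)\ge r\}$. Then (2) holds with equality, and the collision probability is exactly $\Pr(\max_iY_i>r)$. Thus $\kappa^*$ is the smallest factor in (2) that can be justified from $T$ alone. A method that inspects the actual normals may do better on a particular instance.

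We next describe what the two tools of [1] certify. Give each node a price

$$c_v(r)=\begin{cases}\bar\Phi(r)&\text{if $v$ is a leaf,}\\ S_{n_v}(r)&\text{otherwise.}\end{cases}$$

The price bounds the probability that some $Y_i$ below $v$ exceeds $r$. For an internal node this is the ellipsoid rule, since each such $Y_i$ is at most the norm of the projection of $\mathbf G$ onto the span of the group.

A *cut* is a set of nodes that meets every root-to-leaf path exactly once. By Boole's inequality, the risk is at most

$$B(r)=\min_{\text{cuts }\mathcal C}\ \sum_{v\in\mathcal C}c_v(r).$$

Equivalently, $B$ is the value at the root of the recursion

$$B_v=c_v\ \text{ at leaves},\qquad B_v=\min\Big\{c_v,\sum_{v'\text{ child of }v}B_{v'}\Big\}\ \text{ elsewhere}. \tag{3}$$

The function $B$ is continuous and decreases strictly from $B(0)\ge1/2$ to $0$. The *Boole–ellipsoid factor* $\kappa=\kappa(T,p)$ is the solution of $B(\kappa)=\delta$. Clearly $\kappa^*\le\kappa$. For a star, meaning a root of rank $n$ with $M$ leaves, $\kappa$ is exactly (1).

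**Problem 1.** How large can $\kappa/\kappa^*$ be, over rank trees of all sizes and depths?

## III. PRELIMINARIES

The following tail comparisons are proved in Appendix A.

**Lemma 1.** For $k\ge1$ and $r,h\ge0$:

(a) $r^2S_k(r)\le kS_{k+2}(r)$.

(b) $S_{k+3}(r)\le S_k(r-\sqrt3)$.

(c) $S_k(r)\ge\bar\Phi\big(\sqrt2\,(r-\sqrt{k-1})\big)$.

(d) If $r\ge\sqrt{k-1}$, then $S_k(r+h)\le e^{-h^2/2}S_k(r)$. In particular, $\bar\Phi(r+h)\le e^{-h^2/2}\bar\Phi(r)$.

Removing two dimensions at a time turns projections into sums of exponential variables.

**Lemma 2.** Let $V_m\supset\dots\supset V_0$ be fixed subspaces with $\dim V_j=2j+1$. Then

$$E_j=(2j-1)\log\frac{\|P_{V_j}\mathbf G\|}{\|P_{V_{j-1}}\mathbf G\|},\qquad j=1,\dots,m, \tag{4}$$

are independent standard exponential variables. The variable $E_j$ has the same law if $P_{V_j}\mathbf G\neq0$ is held fixed and $V_{j-1}$ is a uniformly random subspace of $V_j$ of codimension two.

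*Proof.* The squared norms are partial sums of independent gamma variables. Hence the ratios $\|P_{V_{j-1}}\mathbf G\|^2/\|P_{V_j}\mathbf G\|^2$ are independent with laws $\mathrm{Beta}(j-\frac12,1)$, whose distribution functions are $x^{j-1/2}$. This gives $\Pr(E_j>t)=e^{-t}$. The last claim follows by rotation invariance. $\square$

The constant $1/4$ comes from the function $u:[0,1]\to[0,1]$ defined by

$$(1-u(\beta))\,e^{u(\beta)}=\beta. \tag{5}$$

It is decreasing and concave, being the inverse of a decreasing concave function. From $e^u\ge1+u$ and $d\beta=-ue^u\,du$ we obtain

$$u(\beta)^2\ge1-\beta,\qquad \frac12\int_0^\beta e^{-u(b)}\,db=\frac{1-u(\beta)^2}{4}\le\frac\beta4, \tag{6}$$

with equality at $\beta=1$.

We also use two classical results.

- *Gaussian isoperimetry* [10]. If a set has standard Gaussian measure greater than $\bar\Phi(t)$, its $h$-neighborhood has measure greater than $\bar\Phi(t-h)$. We also use the standard concentration bound $S_k(\sqrt k+h)\le e^{-h^2/2}$.
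- *The Hájek–Rényi inequality* [11]. Let $X_\ell$ be partial sums of independent centered variables with variances $\sigma_\ell^2$, and let $0<\alpha_1\le\alpha_2\le\cdots$. Then $\Pr(\exists\ell:|X_\ell|\ge\alpha_\ell)\le\sum_\ell\sigma_\ell^2/\alpha_\ell^2$.

## IV. LOWER BOUND ON THE SAFETY FACTOR

### A. Short Paths in a Tree

We will assign random nested subspaces to the groups. By Lemma 2, finding a constraint nearly aligned with $\mathbf G$ then amounts to finding a short path in a tree with exponential edge lengths.

**Lemma 3.** There are absolute constants $q_0,C_0>0$ with the following property. Let $m\ge1$ and $\lambda\ge m+\frac12$. Consider a finite tree with its root at level $m$ and all leaves at level $0$. Suppose there is a probability measure $w$ on the leaves such that the mass below each vertex $v$ of level $j$ satisfies

$$w(v)\le\prod_{i=j+1}^m\frac i\lambda. \tag{7}$$

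Give each edge from level $j$ to level $j-1$ the length $E/(2j-1)$, where the variables $E$ are independent standard exponentials. Then, with probability at least $q_0$, some root-to-leaf path has length at most

$$\frac m{4\lambda}+\frac{C_0}{\sqrt\lambda}.$$

The proof is in Appendix B. It uses a second moment weighted by a flow, a method due to Lyons [12] and Lyons and Pemantle [13]. The profile (5) corresponds to the natural speed of a time-inhomogeneous branching random walk [14], [15]. The theorems of [14], [15] concern fixed branching environments, whereas we need an estimate uniform over all trees satisfying (7).

### B. Statement and Proof of the Main Result

**Theorem 1** (Lower bound). *There is an absolute constant $C$ such that, for every rank tree and every $p\in[1/2,1)$,*

$$\kappa^*\ \ge\ e^{-1/4}\kappa+\frac z8-C. \tag{8}$$

The proof gives $C=6000$, which we have not tried to optimize.

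*Proof.* Put $r=\kappa$ and $\lambda=r^2/2$.

Suppose first that $S_4(r)>\delta$. Lemma 1(b) gives $S_1(r-\sqrt3)>\delta$, while (d) gives $S_1(z+\sqrt{2\log2})\le S_1(z)/2=\delta$. Hence $r<z+3$. Since $\kappa^*\ge z$ and $e^{-1/4}+\frac18<1$, (8) follows.

Otherwise, let $m\ge1$ be the largest integer with $S_{2m+2}(r)\le\delta$. By Lemma 1(c),

$$r\ge\sqrt{2m+1}+z/\sqrt2, \tag{9}$$

so $\lambda\ge m+\frac12$. Repeated use of Lemma 1(a) gives

$$S_{2j+2}(r)\le\delta\prod_{i=j+1}^m\frac i\lambda,\qquad 0\le j\le m. \tag{10}$$

*Step 1: a measure on the constraints.* Place unit mass at the root and pass it down, dividing it among the children $v'$ of each node in proportion to $B_{v'}(r)$. Since $B(r)=\delta$, induction using (3) shows that the mass of every node satisfies

$$w(v)\le B_v(r)/\delta\le S_{n_v}(r)/\delta. \tag{11}$$

Form an auxiliary tree as follows. Level $m$ consists of a copy of the root. For $0\le j<m$, level $j$ consists of copies of the topmost nodes of $T$ with $n_v\le2j+2$. Each level is a cut of $T$ that refines the level above it, and this determines the edges. By (10) and (11), the auxiliary tree satisfies (7).

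*Step 2: random admissible directions.* Assign $\mathbb R^{2m+1}$ to the root. Going down the auxiliary tree, assign to each child, independently, a uniformly random subspace of codimension two in the space of its parent. Each vertex of level $0$ receives a line. Choose one of its two unit vectors by a fair coin, and use it as $\mathbf a_i$ for every constraint below that vertex.

To check admissibility, take a node $v$ of $T$ and choose $j$ with $2j+1\le n_v\le2j+2$. If $j\ge m$, the whole space has dimension at most $n_v$. If $j<m$, then $v$ is below a vertex of level $j$. The space of that vertex has dimension $2j+1\le n_v$ and contains all directions below $v$.

*Step 3: a violated constraint.* Let $\mathbf G$ be independent of this construction, and condition on $\mathbf G$. Revealing the subspaces from the top down, Lemma 2 shows that the variables (4) on all edges are independent standard exponentials. The projection of $\mathbf G$ onto a terminal line has norm $\|\mathbf G\|e^{-L}$, where $L$ is the length of the path to that line. By Lemma 3 and the coin tosses, with conditional probability at least $q_0/2$,

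$$\max_iY_i\ge\rho\|\mathbf G\|,\qquad\rho=\exp\Big(-\frac m{4\lambda}-\frac{C_0}{\sqrt\lambda}\Big).$$

By Lemma 1(b) and the maximality of $m$,

$$\Pr(\|\mathbf G\|>r-\sqrt3)\ge S_{2m+4}(r)>\delta.$$

Therefore some fixed admissible directions satisfy $\Pr(\max_iY_i>\tau)\ge q_0\delta/2$, where $\tau=\rho(r-\sqrt3)$.

*Step 4: restoring the risk level.* Let $h=\sqrt{2\log(4/q_0)}$. By Lemma 1(d), $q_0\delta/2>\bar\Phi(z+h)$. The maximum of the $Y_i$ is a 1-Lipschitz function of $\mathbf G$, so isoperimetry gives $\Pr(\max_iY_i>\tau-h)>\delta$. Since $\rho\le1$,

$$\kappa^*\ge\tau-h\ge\rho r-\sqrt3-h.$$

Finally, (9) gives $(r^2-2m)/r\ge r-\sqrt{2m}\ge z/\sqrt2$, and hence

$$\frac m{4\lambda}=\frac14-\frac{r^2-2m}{4r^2}\le\frac14-\frac z{4\sqrt2\,r}.$$

Using $e^x\ge1+x$, we get

$$\rho r\ge e^{-1/4}\Big(r+\frac z{4\sqrt2}-\sqrt2\,C_0\Big).$$

As $e^{-1/4}/(4\sqrt2)>1/8$, (8) holds with $C=\sqrt2\,C_0+\sqrt3+h$. $\square$

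### C. Non-Uniform Risk Allocation

Call margins $(r_1,\dots,r_M)$ *safe* if $\Pr(\exists i:Y_i>r_i)\le\delta$ for all admissible directions. Call them *certified* if there is a list of pairs $(v,s)$ with $\sum c_v(s)\le\delta$ such that every leaf $i$ is below the node of some pair with $s\le r_i$. A node may be listed with several radii. Certified margins are thus those obtained by allocating risk among single constraints and group ellipsoids, and they are safe.

**Corollary 1.** *Let $p\ge1/2$. If the margins $(r_i)$ are safe for a rank tree, then the margins*

$$r_i'=e^{1/4}(r_i+1+C)+2\sqrt{\log(r_i+2)}$$

*are certified.*

*Proof.* Safety implies $r_i\ge z\ge0$. For each integer $t\ge1$, let $T_t$ consist of the leaves with $t-1\le r_i<t$ and their ancestors. We ignore empty $T_t$.

Admissible directions on $T_t$ extend to $T$. To see this, fix a retained leaf below each node of $T_t$. Give each omitted leaf the direction of the leaf fixed for its lowest ancestor in $T_t$. This leaves the spans at nodes of $T_t$ unchanged and gives every other node rank one.

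It follows that $\kappa^*(T_t,p)\le t$, so Theorem 1 gives $\kappa_t:=\kappa(T_t,p)\le e^{1/4}(t+C)$. Take a cut of $T_t$ with total price $\delta$ at radius $\kappa_t$. Each price is at most $1/2$, so Lemma 1(c) shows that Lemma 1(d) applies to every node of the cut. At radius $\kappa_t+2\sqrt{\log(t+1)}$, the total price is therefore at most $\delta/(t+1)^2$. This radius is at most $r_i'$ for each leaf of $T_t$, and the prices summed over $t$ are less than $\delta$. $\square$

## V. A MATCHING EXAMPLE

The rule (1) is asymptotically least efficient where its two terms agree. We now build a hierarchy in which the corresponding tie holds, up to polynomial factors, at every level.

For $m\ge4$, let $T_m$ have levels $m,\dots,0$, with $n_v=2j+1$ at level $j$. Level $m$ has $N_m=1$ node. For $j<m$, the number $N_j$ of nodes at level $j$ is the least power of two satisfying

$$N_j\ge9m^2\prod_{i=j+1}^m\frac mi. \tag{12}$$

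Each node of level $j\ge1$ has $N_{j-1}/N_j$ children, which is a positive integer.

**Theorem 2** (Sharpness). *For every $p\in[1/2,1)$ there is a constant $C_p$ such that, for all $m\ge4$,*

$$\kappa(T_m,p)\ge\sqrt{2m},\qquad\kappa^*(T_m,p)\le e^{-1/4}\sqrt{2m}+C_p.$$

*Proof. Step 1: every cut is expensive.* Let $r=\sqrt{2m}$, and write $c_j$ for the price of a node of level $j$ at this radius. Every cut satisfies $\sum_v1/N_{\mathrm{level}(v)}=1$, so $B(r)\ge\min_jN_jc_j$.

Lemma 1(c) gives $c_m\ge1/2$. For $1\le j<m$, the Poisson formula for even degrees of freedom gives $c_j\ge S_{2j}(r)\ge e^{-m}m^{j-1}/(j-1)!$. The Mills ratio bound gives $c_0\ge re^{-m}/(\sqrt{2\pi}(1+r^2))\ge e^{-m}/(6m)$. Thus $c_j\ge e^{-m}m^j/(6m\,j!)$ for all $j<m$. With (12) and $m!\le e\,m^{m+1/2}e^{-m}$,

$$N_jc_j\ge\frac{3m}2\cdot\frac{e^{-m}m^m}{m!}\ge\frac{3\sqrt m}{2e}\ge\frac12.$$

Hence $B(r)\ge\delta$ and $\kappa\ge r$.

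*Step 2: a bound along all paths.* Fix any admissible directions, which we may take in $\mathbb R^{2m+1}$. From the top down, choose for each node of level $j$ a subspace of dimension exactly $2j+1$ that contains the directions below it and lies in the space of its parent. The rank bounds make this possible. Lemma 2 then applies along each root-to-leaf path. No independence between paths will be needed.

Put $s=\lceil\sqrt m\rceil$ and $J=m-s$. For $1\le i\le J$, let $u_i=u(i/m)$ and $y_i=1-u_i$. For a node $v$ of level $j<J$, define

$$W_v=\sum_{i=j+1}^J\frac{u_i}{y_i}(y_i-E_i),$$

using the variables (4) on the path to $v$. The exponential of the $i$-th term has mean $y_ie^{u_i}=i/m$. Since $N_j$ is at most twice the right side of (12),

$$\sum_v\mathbb E\,e^{W_v}\le18m^3\prod_{i=J+1}^m\frac mi\le18m^3e^{s(s-1)/m}\le90m^3.$$

Here we used $1/(1-x)\le e^{2x}$ for $0\le x\le1/2$. By Markov's inequality, with probability at least $1-\delta/2$, every $W_v$ is at most $H=\log(180m^3/\delta)$.

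*Step 3: every path is long.* On this event, fix a path and write $W_j$ for the value at level $j$, with $W_J=0$. The weights

$$\theta_i=2i\,u_i/y_i=2m\,u_ie^{u_i}$$

decrease in $i$, and (6) gives $\theta_J\ge2m\sqrt{s/m}\ge2m^{3/4}$. Summation by parts yields

$$\sum_{i=1}^J\frac{y_i-E_i}{2i}=\frac{W_0}{\theta_1}+\sum_{i=1}^{J-1}W_i\Big(\frac1{\theta_{i+1}}-\frac1{\theta_i}\Big)\le\frac H{\theta_J}\le\frac{H}{2m^{3/4}}.$$

Since $e^{-u(\beta)}$ is increasing and at most 1, (6) also gives

$$\sum_{i=1}^J\frac{y_i}{2i}=\frac1{2m}\sum_{i=1}^Je^{-u_i}\ge\frac12\int_0^{J/m}e^{-u(b)}\,db\ge\frac14-\frac1{\sqrt m}.$$

Consequently, every leaf $l$ satisfies

$$Y_l\le\|\mathbf G\|\exp\Big(-\sum_{i=1}^m\frac{E_i}{2i-1}\Big)\le\|\mathbf G\|\exp\Big(-\frac14+\frac1{\sqrt m}+\frac H{2m^{3/4}}\Big).$$

The exponent is $-\frac14+O(m^{-1/2})$, with a constant depending only on $p$. With probability at least $1-\delta/2$, we also have $\|\mathbf G\|\le\sqrt{2m+1}+\sqrt{2\log(2/\delta)}$. On both events, $\max_lY_l\le e^{-1/4}\sqrt{2m}+C_p$. $\square$

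Theorems 1 and 2 together answer Problem 1 in two regimes.

**Corollary 2.** *For every $p\in[1/2,1)$,*

$$\lim_{t\to\infty}\ \sup_{T:\ \kappa(T,p)\ge t}\ \frac{\kappa(T,p)}{\kappa^*(T,p)}=e^{1/4}.$$

*If $p\ge\Phi(8C)$, the supremum over all rank trees is exactly $e^{1/4}$.*

## VI. RESULTS: THE FREE-FLYER SCENARIO

The additive constant makes Theorem 1 uninformative at the scale of the experiments in [1]. For one group in three dimensions, the random directions of [8] can be analyzed directly.

**Proposition 1.** Consider a star with $n=3$ and $M$ leaves. Put $L=\max\{M,\,2+2\kappa^2\}$ and $\tau=\kappa\,(L-1)/(L+1)$. If $\tau\ge2$, then $\kappa^*\ge\tau$.

*Proof.* Choose the directions independently and uniformly on the sphere. Given $\mathbf G$, their cosines with $\mathbf G$ are independent and uniform on $[-1,1]$. The expected risk at threshold $\tau$ is therefore $F(M)$, where

$$F(x)=\mathbb E\,[1-q^x],\qquad q=\min\Big\{1,\ \frac12+\frac\tau{2\|\mathbf G\|}\Big\}.$$

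The function $F$ is concave on $[0,\infty)$, with $F(0)=0$.

Let $\Theta$ have distribution function $((1+t)/2)^L$ on $[-1,1]$, so that $\mathbb E\Theta=(L-1)/(L+1)$. Then $F(L)=\mathbb E\,g(\Theta)$, where $g(t)=S_3(\tau/t)$ for $t>0$ and $g(t)=0$ otherwise. On $(0,1]$, the derivative $g'(t)$ is proportional to $x^4e^{-x^2/2}$ at $x=\tau/t\ge2$. It thus increases strictly in $t$, starting from $0$. Jensen's inequality gives $F(L)>S_3(\kappa)$.

Recall that $\delta=\min\{S_3(\kappa),M\bar\Phi(\kappa)\}$. If $L=M$, we already have $F(M)>\delta$. Otherwise,

$$S_3(\kappa)=2\bar\Phi(\kappa)+2\kappa\Phi'(\kappa)\ge(2+2\kappa^2)\bar\Phi(\kappa)=L\bar\Phi(\kappa),$$

and concavity gives $F(M)\ge(M/L)F(L)>M\bar\Phi(\kappa)\ge\delta$. In both cases, some directions have risk above $\delta$ at threshold $\tau$. $\square$

The spacecraft scenario of [1] has 30 obstacles and $p=0.9$. Viewed as constraints on the position, they form a star with $n=3$ at each time step. Boole's inequality gives the factor $2.713$, and the ellipsoid gives $\kappa\approx2.500$. Proposition 1 yields

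$$\kappa^*\ge\tfrac{29}{31}\,\kappa>2.338.$$

No rule based only on $n$, $M$ and $p$ can shrink these margins by more than 6.5%.

## VII. CONCLUSION

For nested Gaussian constraints and large safety factors, the best rank-based rule saves at most a fraction $1-e^{-1/4}\approx22\%$ of the margin required by Boole's inequality and confidence ellipsoids. This limit is asymptotically attained, and it holds regardless of the depth of the hierarchy. Larger savings require further information, such as the actual normals, their correlations, or the shapes of the obstacles.

We have not determined the exact worst ratio over all rank trees at moderate levels such as $p=0.9$. The case of groups that overlap without being nested also remains open.

## APPENDIX

### A. Proof of Lemma 1

The density $f_k$ of $\chi_k$ is proportional to $x^{k-1}e^{-x^2/2}$ for $x>0$ and vanishes for $x<0$. We use the fact that a nondecreasing likelihood ratio implies stochastic domination.

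(a) Integrate the identity $kf_{k+2}(x)=x^2f_k(x)$ over $x>r$.

(b) For $x>0$, the logarithmic derivative of $f_k(x)/f_{k+3}(x+\sqrt3)$ is

$$\frac{k-1}x-\frac{k+2}{x+\sqrt3}+\sqrt3\ \ge\ \sqrt3-\frac3{x+\sqrt3}\ >\ 0.$$

The ratio vanishes on $(-\sqrt3,0)$. Hence $\chi_k$ dominates $\chi_{k+3}-\sqrt3$.

(c) Put $\mu=\sqrt{k-1}$. For $x>0$, the logarithmic derivative of $f_k(x)e^{(x-\mu)^2}$ is $(x-\mu)^2/x\ge0$. Hence $\chi_k$ dominates $\mathcal N(\mu,\frac12)$.

(d) For $x>\sqrt{k-1}$,

$$\frac{f_k(x+h)}{f_k(x)}\le\exp\Big(\frac{(k-1)h}x-xh-\frac{h^2}2\Big)\le e^{-h^2/2}.$$

Integrate over $x>r$. The claim for $\bar\Phi$ follows from $S_1=2\bar\Phi$ on $[0,\infty)$. $\square$

### B. Proof of Lemma 3

Set $A=256$ and $K=512$. Index the edges of a path by their depth $\ell=1,\dots,m$, and write $j=m+1-\ell$ for the level of the upper endpoint. Define

$$\beta_\ell=j/\lambda,\qquad u_\ell=u(\beta_\ell),\qquad y_\ell=1-u_\ell,\qquad b_\ell=\beta_1\cdots\beta_\ell.$$

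By (7), a vertex at depth $\ell$ has mass at most $b_\ell$. With $I(y)=y-1-\log y$, equation (5) reads $I(y_\ell)=-\log\beta_\ell$.

*Step 1: target means.* We look for a path whose exponential variables have means slightly above $y_\ell$. Put

$$x_\ell=A\lambda^{1/4}\ell^{-3/4},\qquad t_\ell=\frac{x_\ell}{1+x_\ell},\qquad\eta_\ell=\min\{1,\ y_\ell(1+x_\ell)\}.$$

Call $\ell$ *active* if $\eta_\ell<1$, or equivalently if $t_\ell<u_\ell$. Since $t_\ell$ decreases and $u_\ell$ increases, all inactive depths precede all active ones. Let

$$\Delta_\ell=I(y_\ell)-I(\eta_\ell)=\int_{y_\ell}^{\eta_\ell}\frac{1-s}s\,ds,\qquad D_\ell=\sum_{i\le\ell}\Delta_i.$$

If $\ell$ is inactive, then $\Delta_\ell\ge u_\ell^2/2$. If it is active, then $\Delta_\ell\ge u_\ell(\eta_\ell-y_\ell)/(2\eta_\ell)=u_\ell t_\ell/2$. In both cases, $\Delta_\ell\ge\frac12u_\ell\min\{u_\ell,t_\ell\}$.

Fix an active $\ell$. There are at least $\ell/2$ integers $i$ with $(\ell+1)/2\le i\le\ell$. For these, concavity and nonnegativity of $u$ give $u_i\ge u_\ell/2$, and also $t_i\ge t_\ell$. Each therefore has $\Delta_i\ge u_\ell t_\ell/8$. This proves the first inequality in

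$$D_\ell\ \ge\ \frac{\ell u_\ell t_\ell}{16}\ \ge\ \frac{\ell^{1/3}}{64}\qquad(\ell\text{ active}). \tag{13}$$

The second is immediate if $x_\ell\ge1$, because then $u_\ell>t_\ell\ge1/2$. If $x_\ell<1$, then $t_\ell\ge x_\ell/2$. Moreover, (6) and $\lambda\ge m+\frac12$ give $u_\ell^2\ge1-\beta_\ell\ge\ell/(2\lambda)$. Hence

$$(\ell u_\ell t_\ell)^3\ge\ell^3u_\ell^2t_\ell^4\ge A^4\ell/32\ge\ell,$$

which completes (13).

*Step 2: change of measure on one path.* Let $Q$ be the law under which the variable at depth $\ell$ is $\eta_\ell\xi_\ell$, where the $\xi_\ell$ are independent standard exponentials. Let $\psi_\ell$ be the density of $Q$ relative to the original law on the first $\ell$ edges, with $\psi_0=1$. One edge contributes

$$-\log\eta_i-(1-\eta_i)\xi_i=I(\eta_i)+(1-\eta_i)(1-\xi_i)$$

to $\log\psi_\ell$. Therefore

$$b_\ell\psi_\ell=e^{X_\ell-D_\ell},\qquad X_\ell=\sum_{i\le\ell}(1-\eta_i)(1-\xi_i). \tag{14}$$

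Under $Q$, the increments of $X$ are independent and centered. Their standard deviations are $1-\eta_\ell\le u_\ell\le1$, and they vanish at inactive depths. We apply the Hájek–Rényi inequality, then (13) and the bound $\ell t_\ell\ge\frac12\min\{\ell,A(\lambda\ell)^{1/4}\}$:

$$\begin{aligned}Q\big(\exists\ell:X_\ell\ge K+D_\ell/2\big)&\le\sum_{\ell\text{ active}}\frac1{(K+\ell t_\ell/32)^2}\\&\le\sum_{\ell=1}^m\Big[\frac1{(K+\ell/64)^2}+\frac{64^2}{A^2\sqrt{\lambda\ell}}\Big]\\&\le\frac{64}K+\frac{2\cdot64^2}{A^2}=\frac14.\end{aligned} \tag{15}$$

*Step 3: the path is short under $Q$.* Since $y_\ell=(j/\lambda)e^{-u_\ell}$,

$$\frac{\eta_\ell}{2j-1}\le\frac{e^{-u_\ell}}{2\lambda}+\Big(\frac1{2\lambda j}+\frac{x_\ell}\lambda\Big).$$

Multiply by $\xi_\ell$ and sum over $\ell$. The two terms on the right give a bound $L\le L_1+L_2$ on the length of the path. Comparing the first sum with the integral (6), we find

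$$\mathbb E_QL_1\le\frac m{4\lambda}+\frac1{2\lambda},\qquad\mathrm{Var}_Q\,L_1\le\frac1{4\lambda}.$$

The bounds $\sum_{j\le m}1/j\le2\sqrt m$ and $\sum_{\ell\le m}\ell^{-3/4}\le4m^{1/4}$ give $\mathbb E_QL_2\le(4A+1)/\sqrt\lambda$. It follows that

$$\mathbb E_Q\Big(L-\frac m{4\lambda}\Big)_+\le\frac{4A+2}{\sqrt\lambda}.$$

Set $C_0=16A+8$. Call a path *good* if $L\le m/(4\lambda)+C_0/\sqrt\lambda$ and $X_\ell<K+D_\ell/2$ for every $\ell$. Markov's inequality and (15) give $Q(\text{good})\ge1/2$.

*Step 4: second moment.* Return to the original law on the whole tree, and set

$$Z=\sum_{\text{leaves }v}w(v)\,\psi_m(v)\,\mathbf 1\{\text{the path to $v$ is good}\}.$$

Then $\mathbb EZ=Q(\text{good})\ge1/2$.

Let $\pi_\ell(v)$ be the mass of the leaves whose last common ancestor with $v$ has depth $\ell$. These masses sum to one, and $\pi_\ell(v)\le b_\ell$ for $\ell\ge1$. For any such leaf $v'$, the conditional mean of $\psi_m(v')$ given the variables on the path to $v$ is $\psi_\ell(v)$. Dropping the indicator for $v'$ gives

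$$\mathbb EZ^2\le\sum_vw(v)\,\mathbb E_Q\Big[\mathbf 1\{\text{good}\}\sum_{\ell=0}^m\pi_\ell(v)\psi_\ell\Big].$$

At depth $0$ and at inactive depths, $\psi_\ell=1$, so these terms total at most one. At an active depth on a good path, (13) and (14) give

$$\pi_\ell(v)\psi_\ell\le e^{K-D_\ell/2}\le e^{K-\ell^{1/3}/128}.$$

Hence

$$\mathbb EZ^2\le\Gamma:=1+e^K\sum_{\ell\ge1}e^{-\ell^{1/3}/128}<\infty.$$

By the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge1/(4\Gamma)=:q_0$. When $Z>0$ a good path exists, and it has the required length. $\square$
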